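\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SubOpt}{\mathsf{SubOpt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\title{The Price of Fairness in Offline Multi-Agent Reinforcement Learning with Adaptively Collected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that serves several agents must often learn a fair policy from logged data. Ju, Ghosh and Shroff bounded the suboptimality of such a policy for $\alpha$-fair and max-min objectives, allowing the data to be collected adaptively. In an MDP with $S$ states, their bound charges up to $\sqrt{S/n}$ for a state-action pair seen $n$ times, whereas single-agent theory suggests $1/\sqrt n$. We prove that the factor $\sqrt S$ is necessary for max-min fairness. The lower bound needs only two agents, known rewards, and a deterministic logging algorithm that the learner knows. We then determine how the cost grows with the fairness level. For normalized $\alpha$-fair welfare and rewards bounded away from zero, the optimal charge for one pair seen $n\ge S$ times is
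\[
\frac1{\sqrt n}+\min\Big\{\frac{(1+\alpha)S}{n},\ \sqrt{\frac Sn}\Big\}
\]
times the horizon, up to logarithmic factors and uniformly over $\alpha\in[0,\infty]$. A convex program attains this rate, and the characterization extends to uneven coverage of many pairs. With two agents and non-adaptive data, the dependence on $S$ disappears for every $\alpha$.
\end{abstract}

\section{Introduction}

When one controller acts for several agents, as a scheduler does for the users of a network, maximizing the total reward can leave some agents with very little. Ju, Ghosh and Shroff \cite{ju} therefore maximize an $\alpha$-fair or max-min function of the agents' values in an episodic Markov decision process (MDP). One of their results concerns offline reinforcement learning (RL), where only a log of past episodes is available. They require only that the log be \emph{compliant} with the MDP, so the system that produced it may have changed its policy in response to what it saw.

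Their guarantee \cite[Theorem 3]{ju} is an ``intrinsic uncertainty'' that adds up one confidence width for each possible next state. By the Cauchy--Schwarz inequality it gives
\begin{equation}\label{eq:source}
\SubOpt(\hat\pi)=\tilde O\bigg(NC_F\,H\sum_{h,s,a}q^*_h(s,a)\Big(\sqrt{\frac{S}{n_h(s,a)}}+\frac{S}{n_h(s,a)}\Big)\bigg).
\end{equation}
Here $H$ is the horizon, $q^*$ is the occupancy measure of a fair optimal policy, $n_h(s,a)$ is the number of logged visits, and $NC_F$ is a Lipschitz constant of the objective. They compare this quantity with the information-theoretic limit for one agent, but prove no lower bound.

The factor $\sqrt S$ looks like an artifact, since single-agent analyses routinely remove it \cite{azar,yin}. Those analyses only need to know how good a policy is in one direction. A fair controller must also know how the reward is divided among the agents. We show that an adaptive logger can bias this division by about $\sqrt{S/n}$ without revealing where the bias lies. The total reward is unaffected, a smooth fair objective loses the square of the bias, and the max-min objective loses the bias itself. This is the basis of our answer to the following questions.
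\begin{center}
\emph{How far can the bound \eqref{eq:source} be improved? How does the answer depend on the level of fairness?}
\end{center}

\textbf{Our Contributions}: Table~\ref{tab} shows the simplest case of the results.
\begin{itemize}[leftmargin=*]
\item We prove a lower bound for every fairness level (Theorem~\ref{th:lower}). For max-min fairness with two agents, it matches \eqref{eq:source} up to logarithms when the uncertainty is concentrated on one pair. The factor $\sqrt S$ persists however large $n$ is.
\item We give a convex program with a matching guarantee (Theorem~\ref{th:upper}). For each finite $\alpha$ it removes $\sqrt S$ from the leading term. For max-min fairness it replaces the sum over pairs that multiplies $\sqrt S$ by a Euclidean norm.
\item We show that two agents incur no polynomial dependence on $S$ when the data of different steps are independent (Theorem~\ref{th:indep}). So the leading $\sqrt S$ requires both fairness and adaptivity.
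\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccc}
 & Total reward ($\alpha=0$) & $\alpha$-fair & Max-min\\\hline
Upper bound \eqref{eq:source} & $\sqrt{S/n}$ & $\sqrt{S/n}$ & $\sqrt{S/n}$\\
Optimal, compliant data & $1/\sqrt n+S/n$ & $1/\sqrt n+\min\{(1+\alpha)S/n,\sqrt{S/n}\}$ & $\sqrt{S/n}$\\
Optimal, independent steps & $1/\sqrt n$ & $1/\sqrt n$ & $1/\sqrt n$
\end{tabular}
\caption{Normalized suboptimality divided by $H$, up to logarithms. There are two agents and rewards are bounded away from zero. The optimal policy passes through one pair seen $n\ge S$ times and is well covered elsewhere.}\label{tab}
\end{table}

\section{Related Work}

\textbf{Fairness in MDP/RL}: The closest work is \cite{ju}, whose model and occupancy-measure formulation we use. Online welfare regret, including lower bounds, is studied in \cite{mandal,zhang}. Kim et al.\ \cite{kim} develop offline methods for nonlinear multi-objective criteria. Sharp sample complexities are known for offline constrained MDPs with a fixed data distribution \cite{chen}. For linear combinations of several rewards, see \cite{wu} for online exploration and \cite{wang} for a generative model. We know of no earlier offline lower bound that grows with the fairness level.

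\textbf{Offline RL with one agent}: The compliance assumption and the notion of intrinsic uncertainty come from Jin, Yang and Wang \cite{jin}. For independent episodes, Yin and Wang \cite{yin} obtain a leading term with no factor $\sqrt S$; see also \cite{xie}. Penalties that are norms of a policy's expected features appear in \cite{zanette,lima}. Our penalty is of this kind, and its analysis uses the total-variance argument of \cite{azar}.

\textbf{Adaptively collected data}: Madhow et al.\ \cite{madhow} study policy evaluation from adaptive logs. Their bound has leading term $1/\sqrt n$ for a fixed policy and $\sqrt{S/n}$ uniformly over policies. This leaves open which of the two governs the choice of a fair policy. In linear regression, adaptive covariates are known to cost a factor that grows with the dimension \cite{lattimore}. Elder \cite{elder} gives Bayesian obstacles to adaptive data analysis. Our construction uses two familiar tools: the exchangeability of a parameter and a posterior sample, as in Thompson sampling \cite{russo}, and secret sharing by parities.

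\section{Background: Fairness Objectives}

Let $f_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha\in[0,\infty)\setminus\{1\}$, and $f_1(x)=\ln x$. For a positive vector $v\in\mathbb R^N$, define
\[
F_\alpha(v)=\sum_{i=1}^Nf_\alpha(v_i),\qquad W_\alpha(v)=f_\alpha^{-1}\big(F_\alpha(v)/N\big),\qquad W_\infty(v)=\min_iv_i .
\]
The objectives of \cite{ju} are $F_\alpha$, which is proportional fairness when $\alpha=1$, and the max-min objective $W_\infty$. The power mean $W_\alpha$ ranks policies exactly as $F_\alpha$ does. It is measured in units of reward, so it lets us compare different fairness levels. It is concave, nondecreasing and homogeneous in $v$, and nonincreasing in $\alpha$. In particular, it is at most the arithmetic mean $W_0$.

On $[\epsilon,H]^N$, each objective is $G$-Lipschitz for $\|\cdot\|_\infty$, where
\[
G=N\epsilon^{-\alpha}\ \text{ for }F_\alpha,\qquad G=1\ \text{ for }W_\infty,\qquad G=H/\epsilon\ \text{ for }W_\alpha,\ \alpha<\infty .
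\]
The first two values equal $NC_F$ in \eqref{eq:source}. The third follows from $\ip{\nabla W_\alpha(v)}{v}=W_\alpha(v)\le H$.

\section{System Model}

\textbf{Multi-agent episodic MDPs.} There are $N$ agents, a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, a horizon $H$ and a fixed initial state $s_1$. At step $h$ the transition kernel is $p_h$. Agent $i$ receives a reward in $[\epsilon/H,1]$ with mean $r_{h,i}(s,a)$, where $\epsilon>0$.

\subsection{Value function and data}

A policy $\pi$ has occupancy measure $q^\pi_h(s,a)=\Pr(s_h=s,a_h=a)$. Its value vector $v^\pi\in[\epsilon,H]^N$ has entries $v_i^\pi=\ip{q^\pi}{r_{\cdot,i}}$, where $\ip qc=\sum_{h,s,a}q_h(s,a)c_h(s,a)$. For an objective $F$, let
\[
\SubOpt(\pi)=\max_{\pi'}F(v^{\pi'})-F(v^\pi).
\]
We write $\pi^*$ for an optimal Markov policy, and $q^*,v^*$ for its occupancy measure and value vector.

The learner receives $K$ episodes. We use the data assumption of \cite{jin,ju}.

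\begin{assumption}[Compliance]\label{as}
Fix a step $h$, an agent $i$ and an episode $t$. Condition on the step-$h$ state-action pairs of episodes $1,\dots,t$, and on agent $i$'s step-$h$ rewards and the step-$h$ next states of episodes $1,\dots,t-1$. Then the reward and next state of episode $t$ have the law that the MDP prescribes at $(s_h^t,a_h^t)$.
\end{assumption}

A \emph{logger} is an algorithm that starts each episode at $s_1$ and chooses its Markov policy as a function of the earlier episodes. Every logger produces compliant data.

Let $\bar r,\bar p$ be the empirical rewards and transitions, and let $n_h(s,a)$ be the visit count. For an unvisited pair, set $n_h(s,a)=1$ and $\bar r=\epsilon/H$, and let $\bar p$ be any distribution.

\subsection{Performance evaluation}

Three measures of coverage determine the rates.

\begin{definition}\label{def}
Let $\cE$ be the set of arrays $e_h(s,a)\in[0,1]$ with $\sum_{s,a}n_h(s,a)e_h(s,a)\le S$ for every $h$. Define
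\[
U(q)=\ip q{1/\sqrt n},\qquad B(q)=\max_{e\in\cE}\ip qe,\qquad R(q)=\max_{e\in\cE}\ip q{\sqrt e},
\]
where operations on arrays are entrywise. For $\kappa\in[1,\infty]$, let
\[
\Psi_\kappa(q)=U(q)+B(q)+\min\{R(q),\ \kappa R(q)^2\}.
\]
\end{definition}

The term $U$ is ordinary sampling error. The set $\cE$ describes a budget of about $S$ bits per step, shared by all pairs, with which a value function can be fitted to the noise. If every count on the support of $q$ is at least $S$, then
\begin{equation}\label{eq:norms}
B(q)=\sum_h\max_{s,a}\frac{S\,q_h(s,a)}{n_h(s,a)},\qquad R(q)=\sum_h\Big(\sum_{s,a}\frac{S\,q_h(s,a)^2}{n_h(s,a)}\Big)^{1/2}.
\end{equation}

\section{Lower Bound}

A \emph{profile} is a list $(q_x,n_x)_{x\in[d]}$ of positive probabilities summing to one and positive integers. Put $M=H^2S\max_xn_x$. A dataset \emph{has this profile} in an MDP if every optimal policy satisfies two conditions:
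\begin{itemize}
\item at step 2 it visits exactly $d$ state-action pairs, with probabilities $q_x$ and counts $n_x$;
\item every pair that it visits at any other step has count at least $M$.
\end{itemize}

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $S_0$ with the following property. Let $S\ge S_0$, $A\ge3$, $H\ge4$, $N\ge2$, $0<\epsilon\le H/2$ and $\alpha\in[0,\infty]$. Fix a profile with $d\le S/4$. There exist a finite family of MDPs with a common deterministic reward function, and one deterministic logger that runs for $K=\mathrm{poly}(S,A,H,\max_xn_x)$ episodes, such that the following holds. For every learner there is an MDP in the family in which, with probability at least $1/7$, the dataset has the given profile and, for the objective $W_\alpha$,
\[
\SubOpt(\hat\pi)\ \ge\ \frac{c}{\ln S}\,H\,\Psi_{1+\alpha}(q^*).
\]
The learner may know the family and the logger, and may output any randomized history-dependent policy.
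\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
Take $\alpha=\infty$, $d=1$ and $n_1=n\ge S$. The lower bound is $\tilde\Omega(H\sqrt{S/n})$, and \eqref{eq:source} is $\tilde O(H\sqrt{S/n})$. Hence no algorithm can improve the exponent of $S$ in the leading term of \eqref{eq:source} for max-min fairness.
\end{remark}

\begin{remark}
We have $F_\alpha=Nf_\alpha(W_\alpha)$ and $f_\alpha'\ge H^{-\alpha}$ on $(0,H]$. So the theorem also holds for $F_\alpha$, with the right side multiplied by $NH^{-\alpha}$.
\end{remark}

The terms $U$ and $B$ already arise when all agents are identical, and we include them to complete the characterization. The term $\min\{R,\alpha R^2\}$ is the price of fairness and is our main result.

\subsection{Proof outline of Theorem~\ref{th:lower}}

Consider $d=1$. The MDP has two branches. Each leads to about $S$ leaves, with probabilities tilted by about $\sqrt{S/n}$ according to a hidden sign vector $\theta$. The action at a leaf decides which agent is favored. The logger first samples the transition $n$ times. It then reads a hint $y$ from auxiliary states and covers only the leaf actions recommended by $y$.

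In the \emph{honest} branch, $y=\theta$. Following the hint is then optimal and gives all agents equal values. In the \emph{forged} branch, $y$ is close to a fresh posterior sample of $\theta$. It fits the logged transitions just as well, but following it divides the reward unequally by about $\sqrt{S/n}$. The learner cannot tell the branches apart. It also cannot safely rebalance with uncovered actions, because these are worthless in the honest branch.

The logger does not know which branch is forged, and a fixed MDP cannot read the log. To obtain a posterior sample anyway, the logger spells out the binary digits of the posterior through its actions. A forged branch returns one digit at a hidden random position. Secret sharing conceals that position.

\section{Algorithm}

Add a stop action $\bot$, which ends the episode and gives every agent $\epsilon/H$ for the current step and each remaining step. Let $\overline{\mathcal Q}$ be the set of nonnegative arrays on $[H]\times\cS\times(\cA\cup\{\bot\})$ with
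\[
\sum_{a\in\cA\cup\{\bot\}}q_1(s,a)=\one\{s=s_1\},\qquad
\sum_{a\in\cA\cup\{\bot\}}q_{h+1}(s',a)=\sum_{s,\,a\in\cA}\bar p_h(s'|s,a)q_h(s,a).
\]
The empirical value of $q$ is $\bar v_i(q)=\epsilon+\sum_{h,s,a\in\cA}q_h(s,a)(\bar r_{h,i}(s,a)-\epsilon/H)$. The functionals $U,B,R$ ignore $\bot$. Set
\[
B^+=U+B,\quad R^+=U+R,\quad L=\ln\frac{12NSAHK}{\delta},\quad\Lambda=60L,\quad\kappa=\frac{(1+\alpha)H}{\epsilon}.
\]
Let $\psi$ be the Huber function that equals $\kappa t^2$ for $0\le t\le1/\kappa$ and $2t-1/\kappa$ for larger $t$. When $\alpha=\infty$, take $\psi(t)=2t$. In all cases,
\begin{equation}\label{eq:huber}
\min\{t,\kappa t^2\}\le\psi(t)\le2\min\{t,\kappa t^2\}.
\end{equation}
The algorithm solves
\begin{equation}\label{op}
\max_{q\in\overline{\mathcal Q}}\ J(q),\qquad J(q)=F(\bar v(q))-27GH\Lambda\big[B^+(q)+\psi(R^+(q))\big].
\end{equation}
It normalizes the solution to a Markov policy, replaces $\bot$ by a fixed real action, and returns the result $\hat\pi$. Both $B^+$ and $R^+$ are maxima of linear functions, and $\psi$ is convex and nondecreasing. Thus \eqref{op} is a convex program in $O(SAH)$ variables.

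\subsection{Performance guarantee}

\begin{theorem}\label{th:upper}
Let $F$ be $F_\alpha$ with $\alpha<\infty$, or $W_\alpha$ with $\alpha\le\infty$. Fix $\delta\in(0,1)$ and an optimal policy $\pi^*$. Under Assumption~\ref{as}, with probability at least $1-\delta$,
\[
\SubOpt(\hat\pi)\le CL^3\,GH\,\Psi_\kappa(q^*),
\]
where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It needs no lower bound on the counts and no counterpart of the condition on pessimistic values in \cite[Assumption 3]{ju}.

On every profile allowed in Theorem~\ref{th:lower}, the two theorems agree up to logarithms in the following cases:
\begin{itemize}
\item for max-min fairness, whenever $\epsilon\le H/2$;
\item for $W_\alpha$, uniformly in $\alpha$, when $\epsilon/H\le 1/2$ is a constant;
\item for $F_\alpha$, including the dependence on $N$, when $\alpha$ is also a constant.
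\end{itemize}
Even for max-min fairness, Theorem~\ref{th:upper} can improve on \eqref{eq:source}. Suppose that at each step $\pi^*$ is spread evenly over $d$ pairs, each with count $n\ge S$. By \eqref{eq:norms}, the factor $\sqrt S$ becomes $1+\sqrt{S/d}$.

\subsection{Proof sketch of Theorem~\ref{th:upper}}

A union bound over all value functions costs about $S$. Because the samples of different pairs are independent, this cost can be paid once per step instead of once per pair. This gives the set $\cE$ and shows that every value vector is estimated to within $\tilde O(HR^+)$.

For finite $\alpha$, let $w=\nabla F(v^*)$. The suboptimality is $\ip w{v^*-v^\pi}$ plus a Bregman divergence. The first part is a sum of nonnegative action gaps. It can be estimated up to a factor of two with the smaller additive error $\tilde O(GHB^+)$. The second part can be estimated up to a factor of two with an error quadratic in $R^+$. Together these give $\SubOpt(\pi)\le2(F(v^*)-J(\bar q))$ for every policy, where $\bar q$ is its empirical occupancy measure. It remains to exhibit one feasible point with large $J$. A minimax argument provides one, in the form of $\pi^*$ with a suitable stopping rule.

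\section{Non-Adaptive Data}

Suppose that the estimates at step $h$ come from a compliant list $\mathcal D_h$ of at most $K$ transitions, and that $\mathcal D_1,\dots,\mathcal D_H$ are independent. This holds for samples from a generative model with counts fixed in advance. It also holds when independent episodes are split into $H$ groups, one per step, as in \cite{xie}. The counts $n_h$ now refer to $\mathcal D_h$.

\begin{theorem}\label{th:indep}
In this setting, for each objective in Theorem~\ref{th:upper}, there is a learner that outputs a mixture $\hat\pi$ of deterministic policies such that, with probability at least $1-\delta$,
\[
\SubOpt(\hat\pi)\le6\sqrt{NL}\,GH\,U(q^*).
\]
\end{theorem}

The proof is in Appendix~\ref{app:indep}. It uses a net of weight vectors, as in \cite{wu}. The lower bound for the term $U$ in Appendix~\ref{app:U} uses queries fixed in advance, so this rate is optimal up to logarithms for constant $N$ and $\epsilon/H$.

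\section{Conclusion and Future Work}

Under the data assumption of \cite{ju}, the factor $\sqrt S$ in the leading term is necessary for max-min fairness and removable for each finite $\alpha$. For a single uncertain pair, $\alpha$-fairness becomes as hard as max-min fairness when $\alpha$ reaches about $\sqrt{n/S}$.

Several questions remain. Our lower bound places the uncertainty at one step, and variance-aware penalties may save powers of $H$ when it is spread over many steps. For finite $\alpha$, we have not determined the dependence on $\epsilon$ as $\epsilon/H\to0$. We also do not know whether $\sqrt N$ is needed in Theorem~\ref{th:indep}, or whether common exploration algorithms create the bias that our logger does.

\begin{thebibliography}{99}\small
\bibitem{ju} P. Ju, A. Ghosh and N. B. Shroff. Achieving fairness in multi-agent Markov decision processes using reinforcement learning. arXiv preprint, June 2023.
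\bibitem{azar} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem{yin} M. Yin and Y.-X. Wang. Towards instance-optimal offline reinforcement learning with pessimism. NeurIPS, 2021.
\bibitem{mandal} D. Mandal and J. Gan. Socially fair reinforcement learning. arXiv:2208.12584.
\bibitem{zhang} M. Zhang, R. Deo-Campo Vuong and H. Luo. No-regret learning for fair multi-agent social welfare optimization. arXiv:2405.20678.
\bibitem{kim} W. Kim, Y. Suh, J. Lee, J. Lee and B.-J. Lee. AETDICE: Unified framework and offline optimization for nonlinear multi-objective RL. arXiv:2606.31178.
\bibitem{chen} F. Chen, J. Zhang and Z. Wen. A near-optimal primal-dual method for off-policy learning in CMDP. NeurIPS, 2022.
\bibitem{wu} J. Wu, V. Braverman and L. F. Yang. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. NeurIPS, 2021.
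\bibitem{wang} Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.
\bibitem{jin} Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
\bibitem{xie} T. Xie, N. Jiang, H. Wang, C. Xiong and Y. Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.
\bibitem{zanette} A. Zanette, M. J. Wainwright and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.
\bibitem{lima} G. Li, C. Ma and N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. NeurIPS, 2022.
\bibitem{madhow} S. Madhow, D. Qiao, M. Yin and Y.-X. Wang. Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
\bibitem{lattimore} T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
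\bibitem{elder} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv preprint, 2016.
\bibitem{russo} D. Russo and B. Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.
\bibitem{maurer} A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
\bibitem{book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section{Useful Lemmas}

Let $\zeta^0\in\{0,\pm1\}^N$ have $\lfloor N/2\rfloor$ entries equal to $+1$ and $\lfloor N/2\rfloor$ entries equal to $-1$.

\begin{lemma}[Cost of imbalance]\label{le:imbalance}
For $N\ge2$, $\alpha\in[0,\infty]$ and $0<|u|<v$,
\[
W_\alpha(v\one+u\zeta^0)\le v-\tfrac1{12}\min\{|u|,\ \alpha u^2/v\}.
\]
\end{lemma}
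\begin{proof}
By homogeneity and symmetry, take $v=1$ and $u>0$. First let $\alpha\le1/u$. Since $f_\alpha'(1)=1$ and $f_\alpha''\le-\alpha$ on $(0,1]$, we have $f_\alpha(1+u)+f_\alpha(1-u)\le2f_\alpha(1)-\alpha u^2/2$. Also $\lfloor N/2\rfloor\ge N/3$. Hence $f_\alpha(W_\alpha)\le f_\alpha(1)-2z$, where $z=\alpha u^2/12$. Both $z$ and $\alpha z$ are at most $1/12$, so
\[
f_\alpha(1)-f_\alpha(1-z)\le z(1-z)^{-\alpha}\le z\exp(2\alpha z)\le2z.
\]
Thus $W_\alpha\le1-z$. For $\alpha>1/u$, use $W_\alpha\le W_{1/u}\le1-u/12$.
\end{proof}

\begin{lemma}[Smoothness]\label{le:smooth}
Let $\alpha<\infty$, $F\in\{F_\alpha,W_\alpha\}$ and $\beta=6(1+\alpha)G/\epsilon=6G\kappa/H$. Define $D(x)=F(v^*)+\ip{\nabla F(v^*)}{x-v^*}-F(x)$. Then for all $x,y\in[\epsilon,H]^N$,
\[
D(x)\le2D(y)+\beta\|x-y\|_\infty^2.
\]
\end{lemma}
\begin{proof}
Put $r_0=2G/\beta=\epsilon/(3+3\alpha)$. We claim that $\nabla^2D[u,u]\le\beta\|u\|_\infty^2$ on $[\epsilon-r_0,H+r_0]^N$. For $F_\alpha$, the constant is at most $N\alpha(\epsilon-r_0)^{-1-\alpha}\le\frac32\alpha G/\epsilon$, by Bernoulli's inequality. For $W_\alpha$, differentiation gives $\nabla^2D(x)[u,u]=\alpha W_\alpha(x)\mathrm{Var}_i(u_i/x_i)$, where $i$ has probability proportional to $x_i^{1-\alpha}$. The constant is therefore at most $\alpha(H+r_0)/(\epsilon-r_0)^2\le3\alpha G/\epsilon$.

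Let $g=\|\nabla D(y)\|_1\le2G$. The point $y-(g/\beta)\,\mathrm{sign}\nabla D(y)$ lies in the enlarged box. Since $D\ge0$ there, $0\le D(y)-g^2/(2\beta)$. With $t=\|x-y\|_\infty$, we conclude that
$D(x)\le D(y)+t\sqrt{2\beta D(y)}+\beta t^2/2\le2D(y)+\beta t^2$.
\end{proof}

\begin{lemma}[Two Bernstein inequalities]\label{le:bern}
Take $j$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ and standard deviation $\sigma$. Let $\bar\mu$ and $\bar\sigma$ be the mean and standard deviation of their empirical distribution. For $z\ge1$, with probability at least $1-6\exp(-z)$,
\begin{equation}\label{eq:bern}
|\bar\mu-\mu|\le\min\{\sigma,\bar\sigma\}\sqrt{5z/j}+5z/j.
\end{equation}
\end{lemma}
\begin{proof}
The case $j=1$ is trivial. Bernstein's inequality gives the bound $\sigma\sqrt{2z/j}+2z/(3j)$, except with probability $2\exp(-z)$. Applied to both tails, \cite[Theorem 4]{maurer} gives $\sqrt{2V_jz/j}+7z/(3(j-1))$, except with probability $4\exp(-z)$. Here $V_j=j\bar\sigma^2/(j-1)\le2\bar\sigma^2$.
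\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $U_0=\sum_xq_x/\sqrt{n_x}$. Let $B_0$ and $R_0$ be the maxima of $\sum_xq_xe_x$ and $\sum_xq_x\sqrt{e_x}$ over $e\in[0,1]^d$ with $\sum_xn_xe_x\le S$. With $n_{\max}=\max_xn_x$, we have $U_0,R_0\ge n_{\max}^{-1/2}$ and $B_0\ge1/n_{\max}$.

Suppose that the dataset has the profile. The steps other than step 2 contribute at most $H/\sqrt M\le U_0$, $HS/M\le B_0$ and $H\sqrt{S/M}\le R_0$ to the three functionals. Jensen's inequality gives $R_0^2\le B_0$. Therefore
\[
\Psi_{1+\alpha}(q^*)\le2U_0+6B_0+4\min\{R_0,\alpha R_0^2\}.
\]
We construct one family for each term, called families U, B and R. The theorem follows by using the family of the largest term.

\subsection{The common construction}

Set
\[
k=\lceil\log_2S\rceil+7,\quad m=\Big\lfloor\frac S{8k}\Big\rfloor,\quad\rho=\frac m{100S},\quad\eta=\frac1{100M},\quad T=H-3\ge\frac H4 .
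\]
Choose $S_0$ so that $m\ge200$ for all $S\ge S_0$. Then $\rho=\Omega(1/\ln S)$ and $m2^{-k}\le1/100$.

\textbf{States and rewards.} For $b,\sigma\in\{\pm1\}$, $x\in[d]$, $j\in[m]$ and $l\in[k]$, the states are the root $s_1$, the contexts $\mathsf c(b,x)$, the leaves $\mathsf l(b,j,\sigma)$, the probes $\mathsf p(b,j,l)$ and the paying states $\mathsf g_\sigma$. There are $3+2d+4m+2mk\le S$ of them, and we add unused states to reach $S$. Three of the actions are named $0,+1,-1$. \emph{Every transition not specified below leaves the state unchanged.}

Each agent receives $\epsilon/H$ at every step. In state $\mathsf g_\sigma$ at each step $h\ge4$, agent $i$ also receives
\[
\tfrac14+\tfrac18\zeta_i(\sigma-\Gamma)\in[0,\tfrac12].
\]
The parameters $\zeta\in\{0,\zeta^0\}$ and $\Gamma\in[0,1]$ are fixed within each family. No state will change after step 3. Call an episode \emph{paid} if $s_4$ is a paying state. Let $f$ be the probability that an episode is unpaid. Let $Z=\sigma-\Gamma$ if $s_4=\mathsf g_\sigma$, and $Z=0$ otherwise. Then
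\begin{equation}\label{eq:value}
v^\pi=\Big(\epsilon+\frac{T(1-f)}4\Big)\one+\frac{T\,\E Z}8\,\zeta,
\qquad\text{so}\qquad W_\alpha(v^\pi)\le\epsilon+\frac{T(1-f)}4 .
\end{equation}

\textbf{From episodes to queries.} At step 1, action $0$ at the root jumps to a uniformly random state with probability $1/4$, and otherwise stays. An episode that starts with an action outside $\{\pm1\}$ is thus paid with probability at most $1/4$. At later steps, action $0$ never changes the state.

A \emph{query} $(h,s,a)$ returns a sample from $p_h(\cdot|s,a)$. The logger makes it by playing $a$ at $(h,s)$ and $0$ everywhere else. Each attempt reaches $(h,s)$ with probability at least $1/(4S)$; our queries at step 1 are all at the root. Our loggers make a fixed number $Q=\mathrm{poly}(S,A,H,n_{\max})$ of queries. Reserve $\lceil4S\ln(100Q)\rceil$ episodes for each, and play only $0$ in the reserved episodes after the first success. If a query fails, play $0$ from then on.

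All queries succeed with probability at least $0.99$. This event depends only on the jumps, which are independent of the answers and have the same law in every MDP. Given the jumps, the dataset is a function of the list of queries and answers, which we call the \emph{log}. We may therefore treat the jumps, conditioned on success, as internal randomness of the learner. Since $0.99/6>1/7$, it suffices to prove each lower bound with probability $1/6$ for a learner that sees the log. We do so for a randomly drawn MDP. Averaging then gives a fixed MDP.

\subsection{Honest and forged branches}

This subsection applies to families R and B. An MDP has an \emph{honest} branch $o\in\{\pm1\}$, a \emph{forged} branch $-o$, and sign vectors $\theta^{+1},\theta^{-1}\in\{\pm1\}^m$.

\textbf{Step 1.} Action $b$ at the root leads to $\mathsf c(b,x)$ with probability $q_x$. If $b$ is forged, this move is cancelled with probability $\eta$ and the state remains $s_1$.

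\textbf{Step 2, contexts.} Action $+1$ at $\mathsf c(b,x)$ leads to
\[
\mathsf l(b,j,\sigma)\ \text{ with probability }\ \nu_x\frac{1+\gamma_x\theta^b_j\sigma}{2m},\qquad\mathsf g_{+1}\ \text{ with probability }\ 1-\nu_x .
\]
Each family will choose $\nu_x,\gamma_x\in[0,1]$ so that
\begin{equation}\label{eq:info}
\sum_xn_x\nu_x\gamma_x^2\le\rho S=m/100.
\end{equation}

\textbf{Step 2, probes.} For each $(b,j)$, the MDP has signs $\mu_1,\dots,\mu_k$ with product $1$, and an index $I\in[k]$. For $u\in\{\pm1\}$, define
\[
\tau_l(u)=\mu_l\quad(l\ne I),\qquad
\tau_I(u)=\begin{cases}\mu_I\theta_j^b&\text{if $b$ is honest},\\ \mu_Iu&\text{if $b$ is forged}.\end{cases}
\]
Action $u$ at $\mathsf p(b,j,l)$ moves to $s_1$ if $\tau_l(u)=1$ and stays otherwise. A query therefore reveals $\tau_l(u)$. Neither outcome is paid, so $\mu$ and $I$ do not affect the value of any policy.

\textbf{The prior.} For fixed $o$, draw all parameters independently. The vectors $\theta^b$ are uniform. Each $\mu$ is uniform subject to its product. Each $I$ has $\Pr(I=l)=2^{-l}$ for $l<k$ and $\Pr(I=k)=2^{1-k}$.

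\textbf{The logger.} It treats both branches in the same way.
\begin{enumerate}
\item Query each $(2,\mathsf c(b,x),+1)$ exactly $n_x$ times. Let $X^b$ be the answers in branch $b$. The likelihood of each answer involves at most one coordinate of $\theta^b$. So the posterior of $\theta^b$ given $X^b$ is a product measure. Let $\phi_j^b=\Pr(\theta_j^b=1\mid X^b)$.
\item For each $(b,j)$, choose $u\in\{\pm1\}^k$ by a fixed rule so that
\[
\Big|\sum_l\Pr(I=l)\one\{u_l=1\}-\phi_j^b\Big|\le2^{-k}.
\]
This is possible because the sum takes every multiple of $2^{1-k}$ in $[0,1]$. Query each $(2,\mathsf p(b,j,l),u_l)$ once, and define the hint $y_j^b=\prod_l\tau_l(u_l)$.
\item Make $M$ queries to each of $(1,s_1,\pm1)$, to each $(h,\mathsf g_\sigma,a)$ with $h\ge3$, and to each member of a list of step-3 leaf queries. This list depends only on $y$ and is specified in each family.
\end{enumerate}
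In both families, the answers to the leaf queries will depend only on $y$ and, in family B, on independent parameters called keys.

\textbf{The ideal experiment.} Independently for each $b$, draw $(\theta^b,X^b)$ as above. Then draw $y^b$ from the exact posterior given $X^b$, conditionally independently of $\theta^b$. Build a log from $X$ and $y$, and from the keys if there are any, as follows. The probe answers for $(b,j)$ are uniform subject to having product $y_j^b$. The root answers have law $(q_x)$ and are never cancelled. The other answers are determined. Run the learner on this log to obtain $\hat\pi$.

For each $o$, let $\cM_o$ be the MDP whose branch $o$ is honest with sign vector $y^o$, and whose branch $-o$ is forged with sign vector $\theta^{-o}$. We omit $\mu$ and $I$ from the description of an MDP. Thus one log is paired with two MDPs.

\begin{lemma}\label{le:ideal}
\begin{enumerate}[label=(\roman*)]
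\item For each $o$, the law of $(\cM_o,\text{log})$ in the ideal experiment is within total variation $1/50$ of the real law of the MDP and the log under the prior with honest branch $o$.
\item In the ideal experiment, with probability at least $3/4$,
\begin{equation}\label{eq:far}
\frac1m\sum_j\theta_j^by_j^b\le\frac12\qquad\text{for both }b.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the real experiment, condition on $\theta$, $X$ and the indices $I$. The masks $\mu$ make each block of probe answers uniform subject to its product. In the honest branch this product is $\theta_j^o$. This agrees exactly with the ideal experiment, where $(y^o,X^o)$ has the same law as $(\theta^o,X^o)$.

In the forged branch the product is $u_I$. Given $\theta$ and $X$, these products are independent over $j$, and each is within total variation $2^{-k}$ of the posterior marginal. Finally, some root query is cancelled with probability at most $M\eta$. The total distance is at most $m2^{-k}+M\eta\le1/50$.

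(ii) One answer at $\mathsf c(b,x)$ has KL divergence at most $\nu_x\gamma_x^2$ from the law with $\gamma_x=0$. By \eqref{eq:info} and data processing, the mutual information between $\theta^b$ and $y^b$ is at most $m/100$. Both vectors are uniform. If they were independent, the inequality in \eqref{eq:far} would fail with probability at most $\exp(-m/8)$, by Hoeffding's inequality. Data processing applied to this event bounds its actual probability by $(m/100+\ln2)/(m/8)<1/8$.
\end{proof}

Write $\SubOpt_o$ for the suboptimality of $\hat\pi$ in $\cM_o$. We will show in each family that, in the ideal experiment,
\begin{equation}\label{eq:goal}
\Pr\big(\max_o\SubOpt_o\ge\Delta_0\big)\ge3/8
\end{equation}
for a suitable $\Delta_0$. Then some fixed $o$ has probability at least $3/16$. By Lemma~\ref{le:ideal}(i), the real suboptimality is at least $\Delta_0$ with probability at least $3/16-1/50>1/6$, as required.

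\subsection{Family R: the fairness term}

Let $e$ attain $R_0$. Take
\[
\zeta=\zeta^0,\qquad\nu_x=1,\qquad\gamma_x=\sqrt{\rho e_x}\le\tfrac1{10},\qquad\Gamma=\sum_xq_x\gamma_x=\sqrt\rho\,R_0 .
\]
At step 3, action $a\in\{\pm1\}$ at $\mathsf l(b,j,\sigma)$ leads to $\mathsf g_{\sigma a}$ if $b$ is forged or $a=\theta_j^b$. The leaf queries are $(3,\mathsf l(b,j,\sigma),y_j^b)$ for all $b,j,\sigma$. Their answers are $\mathsf g_{\sigma y_j^b}$ in both kinds of branch.

\textbf{Optimal policies.} A policy has $f=0$ exactly when it plays $o$, then $+1$, then $\theta_j^o$. Such a policy has $\E Z=\sum_xq_x\gamma_x-\Gamma=0$. By \eqref{eq:value}, these are exactly the optimal policies, and the optimal welfare is $\epsilon+T/4$. Since the honest hint is correct, the dataset has the required profile.

\textbf{The learner must follow the hints.} Work in the ideal experiment, and assume \eqref{eq:far}. Let $\ell=\max_o\SubOpt_o/T$. Let $t_b$ be the probability that $\hat\pi$ plays $b$ at the root, and put $t_0=1-t_{+1}-t_{-1}$. Say that an episode \emph{deviates in branch $b$} if it starts with action $b$, reaches a context, and then fails to play $+1$ at step 2 or $y_j^b$ at step 3. Let $z_b$ be the probability of this event in $\cM_b$.

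In $\cM_b$ such an episode is unpaid, so $f\ge\frac34t_0+z_b$. By \eqref{eq:value}, $f\le4\ell$. Hence
\[
t_0\le6\ell,\qquad z_{+1},z_{-1}\le4\ell .
\]
In $\cM_{-b}$, the probability of deviating in branch $b$ is at most $2z_b$. Indeed, the rewards are the same in both MDPs, and the probability of each relevant history up to step 3 grows by a factor of at most $1.1/0.9$.

\textbf{Following the hints is unfair.} Choose $b$ with $t_b\ge(1-t_0)/2$, and consider $\cM_{-b}$, in which $b$ is forged. Without deviations, the honest branch would contribute $0$ to $\E Z$, and the forged branch would contribute
\[
t_b(1-\eta)\,\Gamma\Big(\frac1m\sum_j\theta_j^by_j^b-1\Big)\le-\frac{t_b(1-\eta)\Gamma}2 .
\]
The variable $Z$ lies in an interval of length $2$ that contains $0$. Accounting for deviations and for the other root actions gives
\[
\E Z\le-\frac{t_b(1-\eta)\Gamma}2+2(t_0+z_{-b}+2z_b)\le-\frac{(1-6\ell)(1-\eta)\Gamma}4+36\ell .
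\]
So either $\ell>\Gamma/360$, or $\E Z\le-\Gamma/8$. In the second case, \eqref{eq:value} and Lemma~\ref{le:imbalance} give
\[
\SubOpt_{-b}\ge\frac1{12}\min\Big\{\frac{T\Gamma}{64},\ \frac\alpha H\Big(\frac{T\Gamma}{64}\Big)^2\Big\}.
\]
In both cases $\max_o\SubOpt_o=\Omega(H\min\{\Gamma,\alpha\Gamma^2\})$. This proves \eqref{eq:goal} with $\Delta_0=\Omega(\rho H\min\{R_0,\alpha R_0^2\})$.

\subsection{Family B}

Let $e$ attain $B_0$. Take $\zeta=0$, $\Gamma=0$, $\gamma_x=1$ and $\nu_x=\rho e_x$. Each leaf has an independent uniform \emph{key} in $\{\pm1\}$. At step 3, playing the key leads to $\mathsf g_{+1}$. The leaf queries are $(3,\mathsf l(b,j,y_j^b),\pm1)$ for all $b,j$.

The contexts of branch $b$ lead only to $\mathsf g_{+1}$ and the leaves $\mathsf l(b,j,\theta_j^b)$. The optimal policies play $o$, then $+1$, and then the key if they reach a leaf. The dataset again has the required profile, and the suboptimality of any policy is $Tf/4$.

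In the ideal experiment, call $\mathsf l(b,j,\theta_j^b)$ \emph{missed} if $y_j^b\ne\theta_j^b$. Under \eqref{eq:far}, each branch has at least $m/4$ missed leaves. Condition on $\theta$, the log, $\hat\pi$ and all other keys. The keys of the missed leaves remain uniform.

Define $t_b,t_0$ as before. Let $\omega_b$ be the probability in $\cM_{-b}$ that $\hat\pi$ starts with $b$ and is unpaid. Let $\omega_b'$ be the same probability after all keys of missed leaves are negated. Draw in advance the context and the outcome that action $+1$ would have there. With probability at least $t_b\rho B_0/4$, the first action is $b$ and this outcome is a missed leaf. Such an episode is unpaid under at least one of the two key assignments. Hence $\omega_b+\omega_b'\ge t_b\rho B_0/4$.

Negation preserves the conditional law of the keys. So with conditional probability at least $1/2$, we have $\omega_{+1}+\omega_{-1}\ge(1-t_0)\rho B_0/8$. The values of $f$ in the two MDPs then sum to at least $\frac32t_0+\omega_{+1}+\omega_{-1}\ge\rho B_0/8$. This proves \eqref{eq:goal} with $\Delta_0=T\rho B_0/64$.

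\subsection{Family U}\label{app:U}

This is the standard Assouad argument. Take $\zeta=0$, $\Gamma=0$, $\gamma_x=1/(10\sqrt{n_x})$ and a uniform $\theta\in\{\pm1\}^d$. Action $+1$ at the root leads to $\mathsf c(+1,x)$ with probability $q_x$. At step 2, action $a\in\{\pm1\}$ there leads to $\mathsf g_{+1}$ with probability $\frac12+a\theta_x\gamma_x$, and otherwise stays. Query each of these two actions $n_x$ times. Make $M$ queries to $(1,s_1,+1)$ and to every $(h,s,a)$ with $h\ge3$. The dataset has the required profile.

Let $\mathrm{err}_x=1-\Pr(a_1=+1)\Pr(a_2=\theta_x\mid a_1=+1,s_2=\mathsf c(+1,x))$ under $\hat\pi$. Other root actions are paid with probability at most $\frac14\le\frac12-\gamma_x$, so
\[
\SubOpt(\hat\pi)\ge\frac T2\sum_xq_x\gamma_x\,\mathrm{err}_x .
\]
Flipping $\theta_x$ changes the law of the log by KL divergence at most $2n_x\cdot20\gamma_x^2=0.4$. By Pinsker's inequality, the total variation is less than $1/2$. For a fixed policy, the two values of $\mathrm{err}_x$ sum to at least $1$. Thus $\E\,\mathrm{err}_x\ge1/4$.

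The average of the $\mathrm{err}_x$ with weights proportional to $q_x\gamma_x$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/10$ with probability at least $1/6$. On that event, $\SubOpt(\hat\pi)\ge TU_0/200$. This completes the proof of Theorem~\ref{th:lower}. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Here and in Appendix~\ref{app:indep}, we subtract $\epsilon/H$ from all rewards and add $\epsilon$ back to the value vectors. The action $\bot$ then has zero reward and zero transition kernel in both models. All rewards are nonnegative, so replacing $\bot$ by a real action lowers no agent's value. It therefore suffices to analyze Markov policies that may stop, and these do not outperform $\pi^*$. We write $(p_hV)(s,a)=\sum_{s'}p_h(s'|s,a)V(s')$, and value functions vanish at step $H+1$.

For $\alpha<\infty$, let $w=\nabla F(v^*)$. Then $w\ge0$ and $\|w\|_1\le G$. Let $V_h^w\in[0,GH]^{\cS}$ be the optimal value function of the true MDP with scalar reward $r^w=\sum_iw_ir_{\cdot,i}$. It does not depend on the data.

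\subsection{The good event}

\begin{lemma}\label{le:good}
With probability at least $1-\delta$, the following hold for all $h,s$ and $a\in\cA$, where $n=n_h(s,a)$.
\begin{enumerate}[label=(\roman*)]
\item $|\bar r_{h,i}-r_{h,i}|\le\sqrt{L/n}$ for all $i$. If $\alpha<\infty$, also $|(\bar p_h-p_h)V^w_{h+1}|\le GH\sqrt{L/n}$.
\item For every sequence $V_2,\dots,V_{H+1}\in[0,1]^{\cS}$ there is an $e\in\cE$ such that
\[
|(\bar p_h-p_h)V_{h+1}|\le\min\{\sigma,\bar\sigma\}\sqrt t+t,\qquad t=\Lambda\big(1/n+e_h(s,a)\big).
\]
Here $\sigma$ and $\bar\sigma$ are the standard deviations of $V_{h+1}$ under $p_h(\cdot|s,a)$ and $\bar p_h(\cdot|s,a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The claims are trivial for unvisited pairs. Fix $h$ and an agent. List the successive outcomes observed at each pair, and extend each list to length $K$ with fresh samples. By Assumption~\ref{as}, each entry has the prescribed law given the entries revealed before it. The lists are therefore independent i.i.d.\ sequences. This is the usual tape representation; see \cite[Section 4.6]{book} and \cite{madhow}. By Hoeffding's inequality and a union bound over prefix lengths, (i) fails with probability at most $\delta/3$.

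For (ii), first fix $h$ and $V\in\{0,1/K,\dots,1\}^{\cS}$. Let $Z_{s,a}$ be the least $z\ge1$ such that \eqref{eq:bern} holds for the values of $V$ on every prefix of the list of $(s,a)$. The variables $Y_{s,a}=(Z_{s,a}-L)_+$ are independent. By Lemma~\ref{le:bern}, for $y\ge0$,
\[
\Pr(Y_{s,a}>y)\le6K\exp(-L-y)\le\frac{\exp(-y)}{SA}.
\]
Integrating gives $\E\exp(Y_{s,a}/2)\le1+1/(SA)$. Hence
\[
\Pr\Big(\sum_{s,a}Y_{s,a}>4SL\Big)\le\exp(1-2SL).
\]
There are $H(K+1)^S\le H\exp(SL)$ choices of $(h,V)$. So $\sum Y_{s,a}\le4SL$ holds for all of them, except with probability $H\exp(1-L)\le\delta/4$.

On this event, set $e_h(s,a)=\min\{1,Y_{s,a}/(4Ln)\}$, which satisfies the constraint of $\cE$. Put $t_0=20L(1/n+e_h(s,a))$. Either $t_0\ge1$ or $5Z_{s,a}/n\le t_0$. In both cases the claimed inequality holds for $V$ with $t_0$ in place of $t$.

Round a general $V$ down to the grid. This changes the left side and both standard deviations by at most $1/K\le1/n\le\min\{t_0,\sqrt{t_0}\}$. The resulting bound is $\min\{\sigma,\bar\sigma\}\sqrt{t_0}+3t_0$, and $t=3t_0$.
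\end{proof}

Assume from now on that this event holds. For a policy $\pi$, let $q,\bar q$ be its occupancy measures under $p,\bar p$, and put $\bar v^\pi=\bar v(\bar q)$. Let $V_i,\bar V_i$ be agent $i$'s value functions in the two models. Telescoping gives the value-difference identities
\begin{equation}\label{eq:vd}
\bar v_i^\pi-v_i^\pi=\ip{\bar q}{\bar r_i-r_i+(\bar p-p)V_i}=\ip q{\bar r_i-r_i+(\bar p-p)\bar V_i},
\end{equation}
where the kernel of step $h$ acts on the value function of step $h+1$. The left side in Lemma~\ref{le:good}(ii) is at most $\min\{1,\sqrt t+t\}\le2\sqrt t$. Applying this to $V_i/H$ and $\bar V_i/H$ gives
\begin{equation}\label{eq:first}
\|\bar v^\pi-v^\pi\|_\infty\le3H\sqrt\Lambda\,\min\{R^+(q),R^+(\bar q)\}.
\end{equation}

Nonnegative costs can be transferred between the two models with a smaller error.

\begin{lemma}\label{le:transfer}
Let $(p^\circ,p')$ be $(p,\bar p)$ or $(\bar p,p)$, and let $q^\circ$ be the occupancy measure of a policy $\pi$ under $p^\circ$. Suppose that $c\ge0$, $Q_h\in[0,1]$, $V_h(s)=\sum_a\pi_h(a|s)Q_h(s,a)$ and $Q_h\le c_h+p_h'V_{h+1}$. Then
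\[
V_1(s_1)\le2\ip{q^\circ}c+4\Lambda B^+(q^\circ).
\]
\end{lemma}
\begin{proof}
Put $\xi_h=|(\bar p_h-p_h)V_{h+1}|$, $Y=\ip{q^\circ}{c+\xi}$ and $E=\Lambda B^+(q^\circ)$. We have $Q_h-p_h^\circ V_{h+1}\le c_h+\xi_h$, so telescoping gives $V_1(s_1)\le Y$.

By Jensen's inequality, $\ip{q_h^\circ}{p_h^\circ V_{h+1}^2}\le\ip{q_{h+1}^\circ}{Q_{h+1}^2}$. Therefore
\[
\sum_h\ip{q_h^\circ}{\mathrm{Var}_{p_h^\circ}(V_{h+1})}\le\sum_h\ip{q_h^\circ}{Q_h^2-(p_h^\circ V_{h+1})^2}\le2Y .
\]
The array $t$ in Lemma~\ref{le:good}(ii) satisfies $\ip{q^\circ}t\le E$. By the Cauchy--Schwarz inequality,
$\ip{q^\circ}\xi\le\sqrt{2YE}+E\le Y/2+2E$. Hence $Y\le2\ip{q^\circ}c+4E$.
\end{proof}

\subsection{The objective controls the suboptimality}

\begin{lemma}\label{le:cert}
Every Markov policy $\pi$ satisfies $\SubOpt(\pi)\le2(F(v^*)-J(\bar q))$.
\end{lemma}
\begin{proof}
By \eqref{eq:first}, $0\le\SubOpt(\pi)\le F(v^*)-F(\bar v^\pi)+3GH\sqrt\Lambda R^+(\bar q)$. The right side is nonnegative, so
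\begin{equation}\label{eq:certA}
\SubOpt(\pi)\le2\big[F(v^*)-F(\bar v^\pi)+3GH\sqrt\Lambda R^+(\bar q)\big].
\end{equation}
This proves the lemma when $\alpha=\infty$.

Now let $\alpha<\infty$. The set of value vectors is convex, so $v^*$ also maximizes $\ip wv$ over it. Thus $V_1^w(s_1)=\ip w{v^*-\epsilon\one}$. Define the gaps
\[
\Delta_h(s,a)=V_h^w(s)-r_h^w(s,a)-(p_hV_{h+1}^w)(s,a)\in[0,GH],\qquad a\in\cA\cup\{\bot\}.
\]
Telescope $V^w$ in each of the two models and use Lemma~\ref{le:good}(i). This gives
\begin{equation}\label{eq:gaps}
\ip w{v^*-v^\pi}=\ip q\Delta,\qquad\big|\ip w{v^*-\bar v^\pi}-\ip{\bar q}\Delta\big|\le2GH\sqrt L\,U(\bar q).
\end{equation}
Apply Lemma~\ref{le:transfer} with $(p^\circ,p')=(\bar p,p)$ and $c=\Delta/(GH)$. Take for $Q_h$ the true expected sum of $c$ from step $h$ onward under $\pi$. It lies in $[0,1]$, because the expected sum of gaps from $(h,s,a)$ is at most $V_h^w(s)$. We obtain $\ip q\Delta\le2\ip{\bar q}\Delta+4GH\Lambda B^+(\bar q)$. With \eqref{eq:gaps},
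\[
\ip w{v^*-v^\pi}\le2\ip w{v^*-\bar v^\pi}+8GH\Lambda B^+(\bar q).
\]
Lemma~\ref{le:smooth} and \eqref{eq:first} give $D(v^\pi)\le2D(\bar v^\pi)+54GH\Lambda\kappa R^+(\bar q)^2$. Add these two inequalities and use $F(v^*)-F(x)=\ip w{v^*-x}+D(x)$:
\begin{equation}\label{eq:certB}
\SubOpt(\pi)\le2\big[F(v^*)-F(\bar v^\pi)+GH\Lambda\big(4B^+(\bar q)+27\kappa R^+(\bar q)^2\big)\big].
\end{equation}
The smaller of \eqref{eq:certA} and \eqref{eq:certB} gives the claim, by \eqref{eq:huber}.
\end{proof}

\subsection{A feasible point with large objective}

Write $B_*=B^+(q^*)$ and $R_*=R^+(q^*)$. Then $0<B_*\le R_*$. Let $\mathrm{off}(q)$ be the total mass of $q$ on the triples where $q^*=0$, including all stop actions. Let $\mathcal T\subseteq\overline{\mathcal Q}$ be the polytope defined by
\[
q_h(s,a)\le\pi_h^*(a|s)\sum_{a'\in\cA\cup\{\bot\}}q_h(s,a')\qquad(a\in\cA).
\]
Its points are the empirical occupancy measures of $\pi^*$ with randomized stopping.

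\begin{lemma}\label{le:stop}
Some $\tilde q\in\mathcal T$ has $\mathrm{off}(\tilde q)+B^+(\tilde q)\le5\Lambda B_*$ and $R^+(\tilde q)\le5\Lambda R_*$.
\end{lemma}
\begin{proof}
Let $g(q)=\mathrm{off}(q)+B^+(q)+(B_*/R_*)R^+(q)$, so that $g(q^*)=2B_*$. Both $\cE$ and $\{\sqrt e:e\in\cE\}$ are compact and convex. Hence $g(q)=\max_{c\in\mathcal C}\ip qc$ for a compact convex set $\mathcal C$ of nonnegative arrays that equal $1$ on $\bot$.

Fix $c\in\mathcal C$. Define $Q_h=\min\{1,c_h+\bar p_hV_{h+1}\}$ and $V_h(s)=\sum_a\pi_h^*(a|s)Q_h(s,a)$. Consider the policy that draws $a$ from $\pi^*$ and stops instead whenever $(c_h+\bar p_hV_{h+1})(s,a)>1$. Its empirical occupancy measure $q'$ lies in $\mathcal T$, and $\ip{q'}c=V_1(s_1)$. Lemma~\ref{le:transfer}, applied to $\pi^*$ with $(p^\circ,p')=(p,\bar p)$, gives
\[
\ip{q'}c\le2\ip{q^*}c+4\Lambda B_*\le(4+4\Lambda)B_*\le5\Lambda B_* .
\]
By the minimax theorem, $\min_{\mathcal T}g=\max_{c\in\mathcal C}\min_{q\in\mathcal T}\ip qc\le5\Lambda B_*$.
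\end{proof}

Stopping changes an agent's empirical value by at most $H$ times the stopping probability. Together with \eqref{eq:first} for $\pi^*$, this gives
\[
\|\bar v(\tilde q)-v^*\|_\infty\le H\,\mathrm{off}(\tilde q)+3H\sqrt\Lambda R_*\le8H\Lambda R_* .
\]
Hence $F(v^*)-F(\bar v(\tilde q))\le8GH\Lambda R_*$.

If $\alpha<\infty$, then $\Delta$ vanishes on the support of $q^*$, by \eqref{eq:gaps}. Use \eqref{eq:gaps} again, and Lemma~\ref{le:smooth} with $y=v^*$:
\[
F(v^*)-F(\bar v(\tilde q))\le GH\,\mathrm{off}(\tilde q)+2GH\sqrt L\,U(\tilde q)+\beta(8H\Lambda R_*)^2=O\big(GH\Lambda^2(B_*+\kappa R_*^2)\big).
\]
Lemma~\ref{le:stop} and \eqref{eq:huber} bound the penalty at $\tilde q$. Altogether,
\[
F(v^*)-J(\tilde q)=O\big(GH\Lambda^3(B_*+\min\{R_*,\kappa R_*^2\})\big).
\]
By considering whether $R(q^*)\le U(q^*)$, we get
\[
\min\{R_*,\kappa R_*^2\}\le2U(q^*)+4\min\{R(q^*),\kappa R(q^*)^2\}.
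\]
The solution of \eqref{op} has objective value at least $J(\tilde q)$. Lemma~\ref{le:cert} now proves the theorem. \qed

\section{Proof of Theorem~\ref{th:indep}}\label{app:indep}

Let $\mathcal N$ be the set of probability vectors in $\mathbb R^N$ whose entries are multiples of $1/(NK)$. It has at most $\exp(NL)$ elements, and every probability vector is within $\ell_1$ distance $1/K$ of it. Set $\chi_h(s,a)=2H\sqrt{NL/n_h(s,a)}$, with $\chi=0$ on $\bot$.

\textbf{The learner.} For each $\lambda\in\mathcal N$, run backward induction in the empirical MDP with stopping, using the reward $\sum_i\lambda_i\bar r_{h,i}-\chi_h$ and a fixed tie-breaking rule. This gives a deterministic policy $\pi^\lambda$, its empirical occupancy measure $\bar q^\lambda$, and value functions $\bar V_h^\lambda\in[0,H]^{\cS}$. Put
\[
\ell^\lambda=\bar v(\bar q^\lambda)-\ip{\bar q^\lambda}\chi\one .
\]
Choose a distribution $\mu$ on $\mathcal N$ that maximizes $F(\max\{\epsilon\one,\sum_\lambda\mu_\lambda\ell^\lambda\})$, where the inner maximum is entrywise. The output draws $\lambda\sim\mu$ at the start of the episode and follows $\pi^\lambda$, with $\bot$ replaced by a fixed action.

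\textbf{Analysis.} The function $\bar V_{h+1}^\lambda$ and the $N$ true value functions of $\pi^\lambda$ at step $h+1$ depend only on $\mathcal D_{h+1},\dots,\mathcal D_H$. They are therefore independent of $\mathcal D_h$. Use the tape representation, Hoeffding's inequality and a union bound. With probability at least $1-\delta$, all these functions $V$ and all agents $i$ satisfy
\[
|\bar r_{h,i}-r_{h,i}|+|(\bar p_h-p_h)V|\le\chi_h .
\]
On this event, \eqref{eq:vd} gives $\ell^\lambda\le v^{\pi^\lambda}$. Also, for every real action $a$,
\[
\bar V_h^\lambda(s)\ge\Big(\sum_i\lambda_ir_{h,i}+p_h\bar V_{h+1}^\lambda-2\chi_h\Big)(s,a).
\]
Telescoping along $\pi^*$ yields $\ip\lambda{\ell^\lambda}=\epsilon+\bar V_1^\lambda(s_1)\ge\ip\lambda{v^*}-2\ip{q^*}\chi$.

Since $\bar V_1^\lambda\ge0$, we have $\ip{\bar q^\lambda}\chi\le H$, and so $\|\ell^\lambda-v^*\|_\infty\le2H$. Thus for every probability vector $\lambda'$ there is a $\lambda\in\mathcal N$ with
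\[
\ip{\lambda'}{\ell^\lambda-v^*}\ge-E,\qquad E=2\ip{q^*}\chi+2H/K\le6H\sqrt{NL}\,U(q^*).
\]
By the minimax theorem, some convex combination of the $\ell^\lambda$ is at least $v^*-E\one$ in every coordinate. The true value vector of the output is at least $\max\{\epsilon\one,\sum_\lambda\mu_\lambda\ell^\lambda\}$. Monotonicity of $F$ and the choice of $\mu$ now give
\[
F(v^{\hat\pi})\ge F(\max\{\epsilon\one,v^*-E\one\})\ge F(v^*)-GE .
\]
This proves the theorem. \qed

\end{document}
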